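# A short proof of the hierarchy of reflective inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reflective learning machine has to judge whether the data it receives are within its competence. Grieser classified the power of such machines for learning in the limit, for three types of consistent learning, and for finite learning.

We give a short, self-contained proof of this classification. All but four elementary separations come from one construction, in which a program repeatedly extends a string and its running time is appended after each extension. The construction also decides the two comparisons that Grieser left open.

*Keywords:* Inductive inference; Learning in the limit; Consistency; Finite learning; Reflection

## 1. Motivation and introduction

In Gold's model [1], a learner reads the values of a recursive function and must stabilize on a program for it. Nothing is promised on data that fit none of the functions it can learn. A reflection is a second algorithm that is meant to detect such data. Grieser [2] determined how much learning power this requirement costs, and our aim is to simplify his proof.

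### 1.1. Earlier work on self-assessment

Reliable learners [3] signal failure by diverging, and refuting learners [4,5] announce it. Jantke [6] proposed to judge the finite data seen so far. Grieser distinguished exact, optimistic, pessimistic and limit reflection, and combined them with five learning models and two orders of presentation.

The separations in [2] have several sources: two quoted results on self-describing functions (see [7]), a locking-sequence argument, a stage construction of two coupled families, a diagonalization against reflections, and a reduction of the halting problem. The equalities use an adaptation of Jantke's theorem and a quoted union theorem.

### 1.2. Results and ideas

We prove the classification, that is, Fig. 1 and Corollaries 1, 2, 6, 7 and 9 of [2], as Theorem 1 below. No result of learning theory is assumed, and the recursion theorem is not used. The side results of [2] on unions are not treated.

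Two observations shorten the proof. First, a single family of functions, the *traces* of programs, yields three separations, according to whether the program may append several values at once never, at most once, or arbitrarily often. Second, one short diagonalization (Lemma 5) implies four separations for consistent learning. These include LIM ⊈ CONS and T-CONS ⊈ CONS$^{arb}$, which no longer need diagonalizations of their own.

The ingredients have precedents. Forcing mind changes while recording an index and running times is the method of [2, Theorem 8], which follows [8]. Listing running times before values is the referee's idea in [2, Theorem 2]. Default hypotheses on rejected data appear in [2, Theorem 7], and the search for a rejected segment in [2, Theorem 9].

The new step is to run that search in parallel with the search for a mind change (Theorem 7). This answers both questions in footnote 1 of [2], for which we know of no earlier solution.

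Sections 2 and 3 contain the definitions and some routine facts. Section 4 treats learning in the limit, consistent learning and finite learning in turn.

## 2. Inductive inference

Fix a Gödel numbering $\varphi$ with a complexity measure $\Phi$. A *class* is a set of total recursive functions. A *representation* of $f$ is an infinite list of all pairs $(x,f(x))$, with repetitions allowed. It is *canonical* if its arguments are $0,1,2,\dots$ in this order.

Every definition has two *modes*. With the superscript *arb* it refers to all representations, and without it to the canonical ones.

A *segment* is a nonempty finite prefix of a representation. Canonical segments are written as strings of values. Strings are always nonempty and are coded bijectively by numbers, and each segment counts as a prefix of itself. We write $[\mathcal L]$ for the set of segments of members of $\mathcal L$. The class $\mathcal L$ is *initially complete* if $[\mathcal L]$ contains every segment. For a segment $\tau$,

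- $\tau^c$ is the longest canonical segment whose pairs all occur in $\tau$, if there is one;
- $\mathrm{tab}(\tau)$ is a program for the finite function listed by $\tau$;
- $z(\tau)$ is a program for the extension of this function by zeros, chosen to depend only on the extended function.

An *inductive inference machine* (IIM) is a partial computable map $M$ from segments to programs. It is *consistent on* $\tau$ if $M(\tau)$ is defined and $\varphi_{M(\tau)}(x)=y$ for every pair $(x,y)$ in $\tau$.

**Definition 1** (see [2]). $M$ *identifies* $f$ if, on each representation of $f$, its outputs are all defined and converge to a program for $f$. The *scope* of $M$ in a model consists of the identified functions $f$, subject to the following conditions.

- LIM: no further condition.
- CONS: $M$ is consistent on all segments of $f$.
- R-CONS: as for CONS, and $M$ must be total.
- T-CONS: $M$ must be consistent on every segment.
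- FIN: $M$ comes with a recursive predicate $d$, and $d(\tau)=1\iff\varphi_{M(\tau)}=f$ for all segments $\tau$ of $f$.

Each name also denotes the collection of all subclasses of such scopes. NUM! consists of the classes $\{\varphi_{g(n)}\mid n\in\mathbb N\}$ with $g$ recursive, and NUM of their subclasses. These two types do not depend on the mode.

If a program for each $f\in\mathcal L$ can be computed from $f(0)$, then clearly $\mathcal L\in$ FIN$^{arb}$. The next facts are classical (see [1,3,8]).

**Lemma 1.**

1. *In both modes, FIN ⊆ R-CONS and NUM ⊆ T-CONS ⊆ R-CONS ⊆ CONS ⊆ LIM.*
2. *T-CONS$^{arb}$ ⊈ NUM.*
3. *LIM$^{arb}$ = LIM and FIN$^{arb}$ = FIN. Every class in LIM is identified by a total IIM.*

**Proof.** For FIN ⊆ R-CONS, look for the first prefix $\rho$ of the input $\tau$ with $d(\rho)=1$. Output $M(\rho)$ if $\rho$ exists and $M(\rho)$ halts within $|\tau|$ steps. Otherwise output $\mathrm{tab}(\tau)$.

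Let $(\psi_i)$ be a family of partial functions for which "$\psi_i(x)=y$" is decidable. Its total members form a class in T-CONS$^{arb}$: conjecture the first $\psi_i$ with $i\le|\tau|$ that fits $\tau$, or $\mathrm{tab}(\tau)$ if there is none. This covers NUM, and the other inclusions in (1) are immediate.

It also covers $\psi_i=\varphi_i+\Phi_i$. If all $\varphi_{g(n)}$ are total and $\varphi_i(x)=\varphi_{g(x)}(x)+1$, then $\psi_i$ is total and differs from each of them. This gives (2).

For (3), apply $M$ and $d$ to $\tau^c$. Until $\tau^c$ exists, output $\mathrm{tab}(\tau)$ with $d=0$. To make $M$ total, use its output on the longest prefix on which it halts within $|\tau|$ steps, or $0$ if there is none. □

## 3. Reflective inductive inference

**Definition 2** ([2]). A *reflection* for $\mathcal L$ is a recursive map $R$ from segments to $\{0,1\}$ such that

- $R$ converges to $1$ on every representation of a member of $\mathcal L$;
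- $R$ converges to $0$ on every representation of a recursive function with a segment outside $[\mathcal L]$.

We read $1$ as "accept" and $0$ as "reject". $R$ is *optimistic* (o) if it accepts all of $[\mathcal L]$, *pessimistic* (p) if it accepts nothing else, and *exact* (e) if both hold. The empty label ε imposes no restriction.

For a model IT and λ ∈ {e, p, o, ε}, a class belongs to IT-λRefl if it is contained in an IT-scope that has a λ-reflection.

An initially complete class has the exact reflection $R\equiv1$. The next lemma frees us from ever determining the precise scope of a machine.

**Lemma 2.** *$\mathcal C\in$ IT-λRefl iff $\mathcal C$ is contained in some $\mathcal L\in$ IT that has a λ-reflection.*

**Proof.** Necessity is clear. Conversely, let $M$ witness $\mathcal L\in$ IT and let $R$ be the reflection. Put

$$M'(\tau)=\begin{cases}M(\tau)&\text{if }R(\tau)=1,\\ \mathrm{tab}(\tau)&\text{otherwise.}\end{cases}\tag{1}$$

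For FIN, also put $d'=d\cdot R$. Then $M'$ is a machine of the same model, and its scope $\mathcal L'$ contains $\mathcal L$.

Since $\mathrm{tab}(\tau)$ is never correct, $R$ converges to $1$ on all representations of members of $\mathcal L'$. Hence $[\mathcal L']=[\mathcal L]$, and $R$ is a λ-reflection for $\mathcal L'$. □

We use Lemma 2 tacitly from now on. It shows that inclusions between models pass to their reflective versions, and that each *arb* type is contained in its canonical counterpart.

**Lemma 3.** *For λ ∈ {o, ε}, a class with a λ-reflection in the canonical mode has one in the arbitrary mode.*

**Proof.** Use $R(\tau^c)$, and accept until $\tau^c$ exists. Along any representation, $\tau^c$ grows to the canonical representation, so the limits are preserved. If $\tau\in[\mathcal L]$ then $\tau^c\in[\mathcal L]$, so optimism is preserved. □

## 4. Results

```
                                        LIM-Refl -----> LIM
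                                           ^             ^
                                           |             |
                     CONS-oRefl -----> CONS-Refl -----> CONS
                         ^                 ^             ^
                         |                 |             |
        T-CONS ---> R-CONS-oRefl ---> R-CONS-Refl ---> R-CONS
          ^              ^                 ^             ^
          |              |                 |             |
NUM! --> NUM         FIN-oRefl -------> FIN-Refl -----> FIN
          ^              ^                 ^
          |              |                 |
          |          FIN-eRefl ------> FIN-pRefl
          |                                |
          +--------------------------------+
```

*Fig. 1. The hierarchy in either mode. Arrows denote proper inclusions.*

**Theorem 1.** *Assertions 1–3 hold in both modes.*

1. *For every λ, LIM-λRefl consists of the subclasses of initially complete classes in LIM.*
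2. *T-CONS consists of the subclasses of its initially complete members. It equals T-CONS-λRefl for every λ. It also equals R-CONS-λRefl and CONS-λRefl for λ ∈ {e, p}.*
3. *For types $X,Y$ in Fig. 1, $X\subseteq Y$ iff there is a directed path, possibly empty, from $X$ to $Y$. If there is none, even $X^{arb}$ is not contained in the canonical version of $Y$.*
4. *$X^{arb}=X$ for LIM, FIN and their reflective versions. For the three consistent models and their reflective versions, $X^{arb}\subsetneq X$. In fact, T-CONS ⊈ CONS$^{arb}$.*

Assertion 3 rests on the following separations $A^{arb}\not\subseteq B$, where $B$ is canonical.

| | $A$ | $B$ | Proved in |
|---|---|---|---|
| S1 | FIN | LIM-Refl | Theorem 3 |
| S2 | FIN-oRefl | T-CONS | Theorem 5 |
| S3 | LIM-Refl | CONS | Theorem 5 |
| S4 | CONS-oRefl | R-CONS | Theorem 5 |
| S5 | FIN-Refl | CONS-oRefl | Theorem 7 |
| S6 | NUM! | FIN | Theorem 9 |
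| S7 | FIN-pRefl | FIN-oRefl | Theorem 9 |
| S8 | FIN-eRefl | NUM! | Theorem 9 |
| S9 | T-CONS | NUM | Lemma 1 |

These suffice. By inspection of Fig. 1, whenever there is no path from $X$ to $Y$, some row has paths from $A$ to $X$ and from $Y$ to $B$.

Before turning to the individual models, we define the common witnesses. Regard $\varphi_e$ as a map from strings to strings. Writing concatenation as juxtaposition, let

$$\sigma_0=(e),\qquad \sigma_{k+1}=\sigma_k\,w_k\,t_k,\qquad\text{where } w_k=\varphi_e(\sigma_k),\quad t_k=\Phi_e(\sigma_k).$$

Here $t_k$ is a single entry. We call the strings $\sigma_k$ *checkpoints* and the strings $w_k$ *moves*. A move is *long* if it has more than one entry.

The *trace* $p_e$ is the union of those checkpoints of $e$ that exist. It is partial computable uniformly in $e$, and it is total whenever $\varphi_e$ is total. Let

- $\mathcal D$ be the class of all total traces,
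- $\mathcal D_1$ the class of total traces with at most one long move,
- $\mathcal D_0$ the class of total traces without long moves.

Bounded simulation gives the following fact.

> (∗) Given $e,k,m$, one can decide whether $\sigma_k$ exists with $t_0,\dots,t_{k-1}\le m$, and if so compute it together with its moves.

When examining a string, we always take $e$ to be its first entry and $m$ its largest entry. In particular, it is decidable whether a string is a checkpoint.

**Lemma 4.** *$\mathcal D\in$ FIN$^{arb}$, $\mathcal D_1\in$ FIN$^{arb}$-Refl, and $\mathcal D_0\in$ FIN$^{arb}$-oRefl.*

**Proof.** All three classes are in FIN$^{arb}$, because $p_e(0)=e$. For $j\in\{0,1\}$, let $R_j$ accept $\sigma$ iff $\sigma$, or $\sigma$ without its last entry, is a checkpoint reached with at most $j$ long moves.

A move that is not long increases the length of the checkpoint by two. So $R_j$ accepts almost all prefixes of each member of $\mathcal D_j$, and all of them if $j=0$. Conversely, a function with infinitely many accepted prefixes lies in $\mathcal D_j$. Thus $R_j$ converges to $0$ on every other function. Now apply Lemma 3. □

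Our diagonalizations with traces all end in the same way:

> (∗∗) If $p_e$ is total and $M(\sigma_kw_k)\ne M(\sigma_k)$ for all $k$, then $M$ does not identify $p_e$.

### 4.1. Learning in the limit

The first result is due to Jantke [6] for λ ∈ {e, o} and to Grieser [2] in general.

**Theorem 2.** *Assertion 1 of Theorem 1 holds.*

**Proof.** An initially complete class in LIM = LIM$^{arb}$ belongs to LIM$^{arb}$-eRefl, the smallest of the types concerned. So it suffices to consider the largest, LIM-Refl.

Let a total $M$ identify $\mathcal L$, and let $R$ be a reflection for $\mathcal L$. Output $M(\tau)$ if $R$ accepts $\tau$, and $z(\tau)$ otherwise. This identifies $\mathcal L$ and also the zero extension of every $\tau\notin[\mathcal L]$. Together these functions form an initially complete class. □

**Theorem 3.** *$\mathcal D\notin$ LIM-Refl. Hence S1 holds.*

**Proof.** Otherwise some $M$ identifies an initially complete superclass of $\mathcal D$. Then $M$ is total, and for every $\sigma$ it identifies two different functions extending $\sigma$. So there is a string $w$ with $M(\sigma w)\ne M(\sigma)$. Let $\varphi_e(\sigma)$ be the first such $w$. By (∗∗), $M$ fails on $p_e\in\mathcal D$. □

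### 4.2. Consistent learning

In either mode, an initially complete class in CONS is in T-CONS, since its learner is consistent on every segment.

**Theorem 4.** *Assertion 2 of Theorem 1 holds.*

**Proof.** If $M$ is consistent on $[\mathcal L]$ and $R$ is pessimistic, then the machine (1) is consistent everywhere. Hence CONS-pRefl ⊆ T-CONS.

It remains to embed each class in T-CONS in an initially complete one. This gives T-CONS ⊆ T-CONS-eRefl, and all the equalities follow. We add the functions of finite support, a special case of the union theorem of [3,8].

Let $M$ be consistent everywhere. Given $\tau$, let $\rho$ be its shortest prefix with $z(\rho)=z(\tau)$. Output $M(\tau)$ if $M$ is constant on the prefixes from $\rho$ to $\tau$, and $z(\tau)$ otherwise. Both outputs are consistent.

On a function of infinite support, $|\rho|$ tends to infinity. So if $M$ identifies the function, the new machine does too. On a function of finite support, $\rho$ stabilizes and $z(\tau)$ stabilizes on a correct program. If $M$ changes its mind after this $\rho$, that program is the limit. If not, the limit is $M(\rho)$, which fits all the data and is therefore correct. □

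In a member of $\mathcal D_0$, the moves occupy the odd arguments. Let $\mathcal V\supseteq\mathcal D_0$ consist of the functions obtained from members of $\mathcal D_0$ by changing finitely many values at odd arguments.

**Lemma 5.** *No total IIM that is consistent on $[\mathcal V]$ identifies $\mathcal D_0$.*

**Proof.** For such an $M$, let $\varphi_e(\sigma)$ be the one-entry string $0$ if $M(\sigma0)\ne M(\sigma)$, and the one-entry string $1$ otherwise. Then $p_e\in\mathcal D_0$. Both $\sigma_k0$ and $\sigma_k1$ lie in $[\mathcal V]$, so consistency gives $M(\sigma_k0)\ne M(\sigma_k1)$. Therefore $M(\sigma_kw_k)\neq M(\sigma_k)$ for every $k$, and (∗∗) applies. □

**Theorem 5.** *S2, S3 and S4 hold.*

**Proof.** By Lemmas 4 and 5, $\mathcal D_0$ is in FIN$^{arb}$-oRefl but not in T-CONS. This is S2.

By Theorem 2, $\mathcal D_0$ has an initially complete superclass in LIM$^{arb}$-Refl. If that superclass were in CONS, it would be in T-CONS, and so would $\mathcal D_0$. This proves S3.

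For S4, Lemma 5 gives $\mathcal V\notin$ R-CONS. To learn $\mathcal V$ consistently in any order, output $\mathrm{tab}(\tau)$ until $e=f(0)$ appears. Afterwards compute $p_e$ at the arguments shown, and output a program for $p_e$ patched by the set of pairs that disagree with it. On members of $\mathcal V$ these computations halt and the patch stabilizes.

Finally, accept a string $\sigma$ of length $2k+1$ or $2k+2$ iff $\sigma_k$ exists, has length $2k+1$, and agrees with $\sigma$ at the even arguments. In that case $t_0,\dots,t_{k-1}$ occur in $\sigma$, so the test is decidable by (∗).

All of $[\mathcal V]$ is accepted, and extensions of rejected strings are rejected. If no prefix of $f$ is rejected, then $p_{f(0)}$ lies in $\mathcal D_0$ and agrees with $f$ at the even arguments, so every prefix of $f$ is in $[\mathcal V]$. Thus the test is an optimistic reflection, and $\mathcal V\in$ CONS$^{arb}$-oRefl by Lemma 3. □

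The dependence on the order of presentation follows by exchanging neighbouring arguments.

**Theorem 6.** *T-CONS ⊈ CONS$^{arb}$.*

**Proof.** Let $\pi$ fix $0$ and exchange $2k+1$ with $2k+2$ for all $k$. The members of $\mathcal D_0^\pi=\{f\circ\pi\mid f\in\mathcal D_0\}$ have the form $e\,t_0\,w_0\,t_1\,w_1\cdots$.

Given $\sigma$ of length $2k$ or $2k+1$, apply (∗). If it yields $\sigma_k$, then we know $p_e\circ\pi$ on $\{0,\dots,2k\}$. If these values fit $\sigma$, output a program for $p_e\circ\pi$. In all other cases output $\mathrm{tab}(\sigma)$.

This machine is consistent everywhere. It identifies $\mathcal D_0^\pi$, since on that class $t_0,\dots,t_{k-1}$ occur in $\sigma$. By Theorem 4, $\mathcal D_0^\pi$ has an initially complete superclass $\mathcal L\in$ T-CONS.

If $\mathcal L$ were in CONS$^{arb}$, it would be in T-CONS$^{arb}$. Renaming the arguments by $\pi$ in data and hypotheses would then give $\mathcal D_0\in$ T-CONS$^{arb}$, contrary to Lemma 5. □

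A single long move is enough to defeat optimistic reflection.

**Theorem 7.** *$\mathcal D_1\notin$ CONS-oRefl. Hence S5 holds.*

**Proof.** Suppose $M$ consistently identifies $\mathcal L\supseteq\mathcal D_1$ and $R$ is an optimistic reflection for $\mathcal L$. Define $\varphi_e(\sigma)$ as follows. If $R$ rejects some prefix of $\sigma$, return the one-entry string $0$. Otherwise run two searches in parallel and return the first string $w$ found:

- (a) search for $w\in\{0,1\}$ such that $M(\sigma w)$ and $M(\sigma)$ are defined and different;
- (b) search for any $w$ such that $R$ rejects $\sigma w$.

If (b) never succeeds, then $R$ converges to $1$ on the zero extensions of $\sigma0$ and $\sigma1$, so both strings lie in $[\mathcal L]$. Then $M$ is defined on $\sigma$, $\sigma0$ and $\sigma1$, and consistency gives $M(\sigma0)\ne M(\sigma1)$. So (a) succeeds. Hence $\varphi_e$ is total.

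Only (b) can produce a long move, and after a move from (b) all moves are $0$. Thus $p_e\in\mathcal D_1\subseteq\mathcal L$. By optimism, $R$ rejects no prefix of $p_e$. So every move comes from (a), and (∗∗) gives a contradiction. □

Since FIN$^{arb}$-Refl ⊆ R-CONS$^{arb}$-Refl, S4 and S5 settle the comparisons left open in [2].

**Corollary 1.** *In both modes, R-CONS-oRefl is properly contained in R-CONS-Refl, and R-CONS-Refl is incomparable with CONS-oRefl.*

### 4.3. Finite learning

By Lemmas 1 and 3, FIN, FIN-Refl and FIN-oRefl do not depend on the mode. The next characterization shows the same for FIN-pRefl, and it gives FIN-pRefl ⊆ NUM.

**Theorem 8.** *In both modes, FIN-pRefl consists of the subclasses of classes in FIN ∩ NUM!.*

**Proof.** If $(M,d)$ finitely identifies $\mathcal L\ne\emptyset$ and $R$ is pessimistic for $\mathcal L$, then

$$\mathcal L=\{\varphi_{M(\tau)}\mid R(\tau)=d(\tau)=1\}\in\text{NUM!}.$$

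Conversely, an enumerated class has a pessimistic reflection: accept $\tau$ iff one of the first $|\tau|$ functions fits it. □

**Theorem 9.** *S6, S7 and S8 hold.*

**Proof.** If $\mathcal L\in$ FIN, every string has an extension outside $[\mathcal L]$. Indeed, a string in $[\mathcal L]$ extends to some $\rho\in[\mathcal L]$ with $d(\rho)=1$, and only one member of $\mathcal L$ extends $\rho$. So the functions of finite support witness S6.

For S7, search for each $i$ for a string $\rho$ that begins with $i$ and satisfies $\varphi_i(\rho)=0$. If one is found, let $r_i$ be the zero extension of the first one. The class of all these $r_i$ is in NUM!. It is also in FIN, since $r_i(0)=i$. By Theorem 8 it belongs to FIN$^{arb}$-pRefl.

Suppose a superclass $\mathcal L\in$ FIN had an optimistic reflection $\varphi_i$. Some string beginning with $i$ lies outside $[\mathcal L]$, so $\varphi_i$ rejects some string beginning with $i$. Then $r_i$ exists, belongs to $\mathcal L$, and has a rejected prefix. This contradicts optimism.

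For S8, the constant functions form a class in FIN$^{arb}$-eRefl. This class has uncountably many subclasses, whereas NUM! is countable. □

One case of Assertion 4 remains. It is not among the equalities of [2, Theorem 14], and we add it to complete the comparison of the modes.

**Theorem 10.** *FIN$^{arb}$-eRefl = FIN-eRefl.*

**Proof.** A class $\mathcal L$ has an exact reflection iff $[\mathcal L]$ is decidable. Let $(M,d)$ finitely identify such a class in the canonical mode.

Call $\rho$ a *stop* if it is prefix-minimal with $\rho\notin[\mathcal L]$ or $d(\rho)=1$. The stops form a decidable antichain, and every string is comparable with one. For a stop $\rho$, let $f_\rho=\varphi_{M(\rho)}$ if $\rho\in[\mathcal L]$, and $f_\rho=\varphi_{z(\rho)}$ otherwise.

Let $\mathcal L'$ consist of the functions that extend a stop $\rho$ and equal $f_\rho$ at all arguments above the largest entry $\max\rho$. Then $\mathcal L\subseteq\mathcal L'$. Also $\mathcal L'\in$ FIN, since a learner can wait for the stop and for the values at all arguments up to $\max\rho$.

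Now let $\tau$ be an arbitrary segment. If $\tau^c$ extends a stop $\rho$, then $\tau\in[\mathcal L']$ iff $\tau$ fits $f_\rho$ above $\max\rho$, which is decidable.

In every other case $\tau\in[\mathcal L']$. To see this, choose $m$ above all arguments in $\tau$, and give all missing arguments up to $m$ the value $m$. A stop $\rho$ comparable with the resulting string must cover the first missing argument, so $\max\rho\ge m$. Continuing the string by the values of $f_\rho$ gives a member of $\mathcal L'$.

Thus $[\mathcal L']$ is decidable in the arbitrary mode. □

**Proof of Theorem 1.** Assertions 1 and 2 are Theorems 2 and 4. The arrows of Fig. 1 follow from the definitions, Lemmas 1 and 2, and Theorems 4 and 8. With S1–S9 this proves Assertion 3.

The equalities in Assertion 4 follow from Lemmas 1 and 3 and Theorems 2, 8 and 10. Finally, each consistent type $X$ satisfies T-CONS $\subseteq X$ and $X^{arb}\subseteq$ CONS$^{arb}$. So Theorem 6 gives $X^{arb}\subsetneq X$. □
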